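# Statistical learning with indirect observations and an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ be a random pair. A classifier is trained on corrupted inputs and used on clean ones. The known fast rates for this problem need either a margin condition relative to Lebesgue measure or an input density bounded from below. We ask what the usual margin condition gives by itself. Under a mild overlap assumption on the noise, it never gives a rate faster than $n^{-1/2}$, even for two classifiers and noiseless labels. For additive noise of ill-posedness $\bar\beta>3/2$, a $\gamma$-Hölder regression function, margin exponent $\alpha$ and an arbitrary design, the minimax excess risk is of order
$$n^{-\frac{1+\alpha}{2(1+\alpha+\theta^*)}},\qquad \theta^*=\max\Big(1,\frac{\bar\beta+d/2}{\gamma}\Big),$$
whenever $d=1$, $\gamma\le1$, $\gamma>\bar\beta+d/2$ or $\alpha=0$, up to a logarithm if $\gamma=\bar\beta+d/2$. In the remaining range this formula is false in general. For isotropic noise and large $\bar\beta$, $\theta^*$ must be increased by a term of exact order $\sqrt{\alpha\theta^*}$.

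## 1. Introduction

Suppose that a diagnostic rule is learned from clinical measurements, and that some type of patient is rare. If the measurements are exact, the few records of that type can be read without interference from the others. If they are noisy, these records are mixed with displaced records of much more frequent types. Fast rates in learning theory depend on the first situation, since they use the fact that a region of small probability produces a small variance. This paper studies what remains of them in the second.

We use the model of Loustau (2012), with two labels. It consists of:

- an input $X\in\mathbb R^d$ with unknown law $\mu$, called the design;
- a label $Y\in\{-1,1\}$ with regression function $m(x)=\mathbb E[Y\mid X=x]$;
- a known Markov operator $A$, which draws a corrupted input $Z$ from $X$, conditionally independently of $Y$;
- a classifier $\hat g$, built from $n$ independent copies $(Z_i,Y_i)$ and applied to a new clean input.

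We write $P=P_{\mu,m}$ for the law of $(X,Y)$. On $K=[0,1]^d$, the excess risk of a classifier $g$ over the Bayes rule is
$$\mathcal E(g)=\int_K|m|\,\mathbf 1\{g\ne\operatorname{sign}m\}\,d\mu .$$
The margin condition of Mammen and Tsybakov (1999) and Tsybakov (2004), with exponent $\alpha\ge0$, is
$$\mu\{x\in K:\ 0<|m(x)|\le t\}\le C_0t^\alpha\qquad\text{for all }t>0.\tag{M}$$
For $\alpha>0$, it makes the excess loss class a Bernstein class with respect to $P$, with parameter $\kappa=(1+\alpha)/\alpha$.

In the direct case $Z=X$, fast rates need no lower bound on the design. For a $\gamma$-Hölder regression function and bounded design densities on a compact set, Audibert and Tsybakov (2007) obtain the minimax rate $n^{-\gamma(1+\alpha)/(\gamma(2+\alpha)+d)}$. It is faster than $n^{-1/2}$ when $\alpha\gamma>d$.

In the indirect case, Loustau (2012) proves the rate
$$n^{-\frac{\kappa\gamma}{\gamma(2\kappa+\rho-1)+(2\kappa-1)\bar\beta}}\tag{1.1}$$
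for deconvolution empirical risk minimizers. Here $\rho$ is a complexity exponent, $\gamma$ is the smoothness of the conditional densities, and $\bar\beta$ is the degree of ill-posedness. The Bernstein condition is taken with respect to Lebesgue measure. To use the usual one, Section 3.3 of that paper restricts the risk to a set where the design density is bounded from below, because the variance of the deconvolved loss cannot otherwise be controlled.

For discriminant analysis, Loustau and Marteau (2015) obtain
$$n^{-\frac{\gamma(1+\alpha)}{\gamma(2+\alpha)+2\bar\beta+d}}.\tag{1.2}$$
Their upper bound assumes a reference measure with a smooth density bounded from below. Their lower bound holds for $\alpha\le1$ and a specially constructed reference measure. Loustau and Marteau (2013) study smooth boundaries, again under a Lebesgue margin condition. Low-density regions also matter in locally private classification. There, Berrett and Butucea (2019) assume a density bounded from below, and Csáji, Györfi, Tamás and Walk (2023) give upper bounds under joint conditions on the margin and the density.

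We ask whether the lower bound on the density is needed and, if it is, what (M) gives without it. It is needed: under (M) alone, no method attains (1.2) for any $\alpha>0$. For a smooth regression function the margin still improves the rate, but only towards $n^{-1/2}$, and the improvement depends on the dimension in a way that has no counterpart in the direct case.

Section 2 gives a lower bound and an upper bound for a general operator. Section 3 derives minimax rates with errors in variables. Section 4 shows that the one-dimensional formula fails in the plane. Section 5 concludes, and Section 6 contains the proofs.

## 2. General Bounds

Write $A\nu$ for the law of $Z$ when $X\sim\nu$.

**Theorem 1.** *Let $g,g'$ be two classifiers. Let $\nu_+,\nu_-,\nu$ be probability measures carried by $\{g=g'=1\}$, $\{g=g'=-1\}$ and $\{g=1,g'=-1\}$ respectively, and suppose that $1+\chi^2(A\nu,A\nu_\pm)\le M$. For every $n$ there is a mixture $\mu$ of these three measures such that every $\hat g$ satisfies*
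$$\mathbb P(\hat g(X)\ne Y)\ge\tfrac18e^{-2M}n^{-1/2}$$
*either when $Y=g(X)$ or when $Y=g'(X)$.*

For Laplace or Gaussian noise, any three compactly supported measures satisfy the $\chi^2$ assumption, so they can be given smooth densities. The class $\{g,g'\}$ is finite, and it is Bernstein with respect to $P$ for every $\kappa\ge1$. The exponent in (1.1) would then be arbitrarily close to $1$. Hence smoothness, an entropy bound and the usual Bernstein condition do not imply (1.1).

For upper bounds we therefore give up variance localization. We use instead functions that separate two regression functions pointwise, whatever the design. Let $\mathcal M$ be a class of regression functions, and let $\mathcal T$ be a class of bounded functions $T(x,y)=y\phi(x)-\psi(x)$.

**Definition 1.** The class $\mathcal T$ *separates* $\mathcal M$ with parameters $(p,t,a)$, where $p\ge1$, $t>0$ and $a\ge0$, if for all $m,m'\in\mathcal M$ some $T\in\mathcal T$ satisfies, everywhere on $\mathbb R^d$,
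$$\phi m-\psi\ge|m-m'|^p\,\mathbf 1_{K\cap\{|m-m'|>t\}}-a,\qquad \phi m'-\psi\le a .$$

Suppose that each $T\in\mathcal T$ has an unbiased version $T^\dagger$, meaning that $\mathbb E[T^\dagger(Z,Y)\mid X,Y]=T(X,Y)$. Put
$$D_n(P')=\sup_{T\in\mathcal T}\Big|\frac1n\sum_{i=1}^nT^\dagger(Z_i,Y_i)-P'T\Big|.$$
Let $(\hat\mu,\hat m)$ minimize $D_n(P_{\mu',m'})$ within $1/n$, over all designs $\mu'$ and all $m'\in\mathcal M$. Our classifier is
$$\hat g=\operatorname{sign}\hat m.\tag{2.1}$$
The classes $\mathcal T$ used below are totally bounded in the uniform norm. The minimization can thus be restricted to a countable set, and $\hat g$ can be chosen measurable.

**Theorem 2.** *Suppose that $\mathcal T$ separates $\mathcal M$ with parameters $(p,t,a)$, that $m\in\mathcal M$, and that (M) holds. Then*
$$\mathbb E\,\mathcal E(\hat g)\le C_0t^{1+\alpha}+t^{1-p}\big(2\,\mathbb ED_n(P)+2a+1/n\big).$$

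The rule (2.1) is a minimum distance estimator in the tradition of Yatracos (1985). Unbiased estimation of local moments under measurement error is also the basis of the local polynomial estimator of Delaigle, Fan and Carroll (2009). The work here lies in constructing small separating classes.

## 3. Applications

From now on $Z=X+\epsilon$, where $\epsilon$ is independent of $(X,Y)$ and has a known density $\eta$. Write $\mathcal F[\eta](\omega)=\int e^{-i\omega\cdot x}\eta(x)dx$, and $\partial_S=\prod_{i\in S}\partial_i$ for $S\subset\{1,\dots,d\}$.

**(A)** *The derivatives $\partial_S\mathcal F[\eta]$ are continuous. There are $\beta_i>1/2$ with $\bar\beta=\sum_i\beta_i>3/2$ such that*
$$c(1+|\omega|)^{-\bar\beta}\le|\mathcal F[\eta](\omega)|,\qquad \Omega(\omega):=\max_S|\partial_S\mathcal F[\eta](\omega)|\le C\prod_{i=1}^d(1+|\omega_i|)^{-\beta_i}.$$

For $\bar\beta>3/2$, this covers the product noises of Loustau and Marteau (2015) and the isotropic noise $\mathcal F[\eta](\omega)=(1+|\omega|^2)^{-\bar\beta/2}$. The condition $\bar\beta>3/2$ is used only for the lower bound $r_n(1)$ below. We put
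$$s=\bar\beta+d/2 .$$

Let $l=\lceil\gamma\rceil-1$. The Hölder norm $\|f\|_\gamma$ is the maximum of the sup norms of the derivatives of $f$ of order at most $l$ and of the $(\gamma-l)$-Hölder constants of those of order $l$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$, with constants independent of $n$. In lower bounds, $C_0$ and the Hölder radius $L$ are assumed to exceed a constant depending on $\gamma,\alpha,\eta$.

### 3.1. Smooth regression function

Let $\mathcal M$ be the set of $m:\mathbb R^d\to[-1,1]$ with $\|m\|_\gamma\le L$. Define
$$\mathcal R_n=\inf_{\hat g}\ \sup_{(\mu,m)}\ \mathbb E\,\mathcal E(\hat g),$$
where $m\in\mathcal M$ and $\mu$ is any design for which (M) holds. The rates in this model have the form
$$r_n(\theta)=n^{-\frac{1+\alpha}{2(1+\alpha+\theta)}},$$
and a larger $\theta$ means a slower rate.

**Theorem 3.** *Suppose that (A) holds and $\gamma\ne s$. Let $\theta^*=\max(1,s/\gamma)$.*

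1. *In all cases, $\mathcal R_n\gtrsim r_n(\theta^*)$.*
2. *If $d=1$ or $\gamma\le1$, then $\mathcal R_n\lesssim r_n(\theta^*)$.*
3. *In all cases, $\mathcal R_n\lesssim r_n\big(\theta^*+2\sqrt{\alpha(\theta^*-1)}\big)$.*

*Consequently, if $d=1$, $\gamma\le1$, $\gamma>s$ or $\alpha=0$,*
$$\mathcal R_n\asymp\max\Big(n^{-\frac{\gamma(1+\alpha)}{\gamma(2+2\alpha)+2\bar\beta+d}},\ n^{-\frac{1+\alpha}{4+2\alpha}}\Big).\tag{3.1}$$
*If $\gamma=s$, then $r_n(1)\lesssim\mathcal R_n\lesssim r_n(1)\log n$.*

The upper bounds are attained by (2.1). The lower bounds hold even if the learner is given $\mu$.

The first term of (3.1) differs from (1.2) only in that $\alpha$ is doubled in the denominator. As a result, its exponent tends to $1/2$ rather than $1$ as $\alpha\to\infty$. The lower bound for this term uses a bounded design density, so it is not caused by singular designs. The second term of (3.1) shows that smoothness beyond $s$ does not improve the rate.

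The set $K$ only keeps the problem on a bounded domain. For Laplace noise with independent coordinates, Theorems 3 and 4 also hold over designs supported in $K$, where $\mathcal E$ is the unrestricted excess risk (see the end of Section 6.4).

### 3.2. Smooth conditional densities

Assumption (R1) of Loustau (2012) puts the smoothness on the densities $f_y$ of $X$ given $Y=y$. In that model the margin has no effect on the rate.

**Theorem 4.** *Suppose that (A) holds. For all $d\ge1$, $\gamma>0$ and $\alpha\ge0$, the minimax excess risk over the laws satisfying (M) and $\|f_{\pm1}\|_\gamma\le L$ is of order*
$$n^{-\frac{\gamma}{2\gamma+2\bar\beta+d}}.$$
*The lower bound already holds for laws with $|m(X)|\ge1/2$ almost surely.*

## 4. Geometry from indirect observations

Theorem 3 leaves a gap when $d\ge2$, $1<\gamma<s$ and $\alpha>0$. In this range (3.1) can fail.

**Theorem 5.** *Suppose that (A) holds, $d\ge2$ and $\gamma>1$. Let $b>\gamma$ be an integer such that*
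$$\int\Omega(\omega)^2(1+|\omega|)^{2b}d\omega<\infty.\tag{4.1}$$

1. *Let $\alpha>0$ and $0<c_*<\sqrt2$. If $b\ge b_0(\alpha,\gamma,c_*)$, then*
$$\mathcal R_n\gtrsim r_n\big(b/\gamma+c_*(1-1/\gamma)\sqrt{\alpha b/\gamma}\big).$$
2. *If $\alpha\ge\alpha_0(b,\gamma,d)$, then $\mathcal R_n\gtrsim r_n(b-\gamma+1)$, even over designs with a uniformly bounded density.*

For isotropic noise we can take $b=\lceil s-d\rceil-1$. Moreover, $m$ is Lipschitz when $\gamma>1$, so Theorem 3 applied with smoothness $1$ gives $\mathcal R_n\lesssim r_n(s)$. This yields the following corollary.

**Corollary 1.** *Let $d\ge2$, $\gamma>1$ and $\mathcal F[\eta](\omega)=(1+|\omega|^2)^{-\bar\beta/2}$.*

1. *For each $\alpha>0$ and all sufficiently large $\bar\beta$,*
$$r_n\big(\theta^*+(1-1/\gamma)\sqrt{\alpha\theta^*}\big)\lesssim\mathcal R_n\lesssim r_n\big(\theta^*+2\sqrt{\alpha\theta^*}\big).$$
2. *For each $s>\gamma+d+1$ and all sufficiently large $\alpha$,*
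$$r_n(s-d-\gamma)\lesssim\mathcal R_n\lesssim r_n(s).$$

So the square-root term in Theorem 3 has the right order. On the line, smoothness $\gamma<s$ divides the parameter $s$ by $\gamma$. In higher dimension and under a strong margin, it reduces $s$ by at most $d+\gamma$.

Formula (3.1) also fails for product noise. If all $\beta_i$ equal $\beta$, every integer $b<\beta-1/2$ satisfies (4.1). For the largest such $b$, we have $b-\gamma+1>\theta^*$ once $\gamma>d$ and $\beta$ is large.

The reason is the shape of the set where two regression functions cross. On the line, wherever the two functions differ appreciably, this set consists locally of a few points, and a polynomial can change sign exactly there. In the plane it can be a curve with only $\gamma$ derivatives. A much smoother function that changes sign along such a curve must be nearly flat on it. Mass placed along the curve can therefore hide the label of a nearby point.

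## 5. Conclusion

With indirect observations, fast rates need an assumption on the design in addition to the margin condition. Without one, the margin gives no gain for smooth conditional densities. For a smooth regression function it gives a gain that stops short of $n^{-1/2}$.

Several questions remain open. For $d\ge2$, $1<\gamma<s$ and $\alpha>0$, we have bounded the exponent from both sides but have not determined it. We have not settled the logarithm at $\gamma=s$, or the saturated regime when $\bar\beta\le3/2$. Finally, the rule (2.1) is tuned with $\alpha$ and $\gamma$, and we make no claim about its computational cost.

## 6. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We use the following standard fact (Tsybakov, 2009, Section 2.4). If $\chi^2(Q,Q')\le M/n$, every test between $Q^{\otimes n}$ and $Q'^{\otimes n}$ satisfies
$$\text{sum of the two error probabilities}\ \ge\tfrac12e^{-M}.\tag{6.1}$$

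### 6.1. Proof of Theorem 1

Take $\delta=n^{-1/2}/2$ and $\mu=\frac{1-\delta}2(\nu_++\nu_-)+\delta\nu$. On $\{Y=\pm1\}$, the two laws of $(Z,Y)$ differ by $\pm\delta A\nu$, and both dominate $\frac14A\nu_\pm$. Their $\chi^2$ divergence is therefore at most $8M\delta^2=2M/n$.

For $\nu$-almost every $x$, the value $\hat g(x)$ is a test between the two labelings. By (6.1), the two risks sum to at least $\frac\delta2e^{-2M}$. ∎

### 6.2. Proof of Theorem 2

Let $\hat P=P_{\hat\mu,\hat m}$, and let $T$ separate $m$ from $\hat m$. Integrate the first inequality of Definition 1 against $\mu$ and the second against $\hat\mu$. This gives
$$\int_K|m-\hat m|^p\mathbf 1\{|m-\hat m|>t\}\,d\mu-2a\le PT-\hat PT\le2D_n(P)+1/n.$$
At a misclassified point, $|m|\le|m-\hat m|$. The misclassified points with $|m|\le t$ contribute at most $C_0t^{1+\alpha}$ to $\mathcal E(\hat g)$. At the others, $|m-\hat m|>t$ and $|m|\le t^{1-p}|m-\hat m|^p$. ∎

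### 6.3. Proof of the upper bounds in Theorems 3 and 4

Fix an integer $N>s$. Let $\mathcal B_j$ be the set of smooth $\phi$ supported in $[-1,2]^d$ with $\|\partial^\nu\phi\|_\infty\le2^{j|\nu|}$ for all multi-indices $|\nu|\le N$. For $\lambda=2^{-J}$, let $\mathcal T_\lambda$ consist of the functions $y\phi(x)-\psi(x)$ with
$$\phi,\psi\in C_1\sum_{j=0}^J2^{-j\gamma}\mathcal B_j,$$
where $C_1$ is a large constant. An unbiased version is $T^\dagger=y\phi^\dagger-\psi^\dagger$, where
$$\phi^\dagger(z)=(2\pi)^{-d}\int\frac{\mathcal F[\phi](\omega)}{\mathcal F[\eta](-\omega)}e^{i\omega\cdot z}d\omega .$$

**Lemma 1.** *Let $U_i=1$ for all $i$, or $U_i=Y_i$ for all $i$. Then*
$$\mathbb E\sup_{\phi\in\mathcal B_j}\Big|\frac1n\sum_iU_i\phi^\dagger(Z_i)-\mathbb EU_1\phi(X_1)\Big|\le Cn^{-1/2}2^{js}.$$
*In particular, for the class $\mathcal T_\lambda$,*
$$\mathbb ED_n(P)\le Cn^{-1/2}\sum_{j=0}^J2^{j(s-\gamma)}.\tag{6.2}$$

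*Proof.* The expression inside the absolute value equals $(2\pi)^{-d}\int\mathcal F[\phi]\,\Xi_n$, where $\Xi_n(\omega)$ is the centered empirical mean of $U_ie^{i\omega\cdot Z_i}/\mathcal F[\eta](-\omega)$. By (A), $\mathbb E|\Xi_n(\omega)|^2\le C(1+|\omega|)^{2\bar\beta}/n$. Plancherel's identity and $N>s$ give, respectively,
$$\int|\mathcal F[\phi]|^2(1+2^{-j}|\omega|)^{2N}d\omega\le C,\qquad \mathbb E\int\frac{|\Xi_n|^2\,d\omega}{(1+2^{-j}|\omega|)^{2N}}\le\frac{C2^{2js}}n.$$
The Cauchy–Schwarz inequality concludes. ∎

For a closed cube $I$ of side $|I|$, let $I^*$ be the concentric cube of side $3|I|$. In the next two lemmas, $m,m'\in\mathcal M$ and $u=m-m'$. The first lemma approximates $m$ and $m'$ with an error that vanishes wherever they cross. Its proof uses weighted Fekete points (see Saff and Totik, 1997).

**Lemma 2.** *Let $d=1$ or $\gamma\le1$. There is a constant $C_2$ with the following property. If $\sup_{I^*}|u|\ge C_2|I|^\gamma$, there are polynomials $\pi,\pi'$ of degree at most $l$ such that*
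$$|m-\pi|\le|u|/8\quad\text{and}\quad|m'-\pi'|\le|u|/8\quad\text{on }I^*.$$

*Proof.* If $\gamma\le1$, the oscillations of $m$ and $m'$ on $I^*$ are at most $C|I|^\gamma$. Then $|u|\ge(C_2-2C)|I|^\gamma$ on $I^*$, and constant polynomials suffice.

Let $d=1$ and $\gamma>1$. Put $h=3|I|$ and $M=\max_{I^*}|u|=|u(x_*)|$. Choose $C_2$ so that $M\ge16(l+1)Lh^\gamma$. For $\varepsilon>0$, let $v=|u|+\varepsilon$, and let $z_0,\dots,z_l\in I^*$ maximize
$$\prod_{i<j}|z_i-z_j|\Big/\prod_iv(z_i).$$
These points are distinct. Let $\ell_i$ be their Lagrange basis and $\Pi$ the interpolation operator. Replacing $z_i$ by $x$ cannot increase the ratio, so
$$v(z_i)|\ell_i(x)|\le v(x),\qquad x\in I^*.\tag{6.3}$$

Let $f\in\{m,m'\}$ and fix any $i$. By Newton's formula, $f(x)-\Pi f(x)$ equals $\prod_{j\ne i}(x-z_j)$ times the difference of two divided differences of order $l$. Each of these is a value of $f^{(l)}/l!$ on $I^*$. Hence
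$$|f(x)-\Pi f(x)|\le Lh^{\gamma-l}\prod_{j\ne i}|x-z_j|\le Lh^\gamma.\tag{6.4}$$
In particular $|\Pi u(x_*)|\ge M/2$, so some $i$ satisfies $v(z_i)|\ell_i(x_*)|\ge M/(2l+2)$. For this $i$, (6.3) and $|x_*-z_j|\le h$ give
$$v(x)\ge\frac{M}{(2l+2)h^l}\prod_{j\ne i}|x-z_j|.$$
Together with (6.4), this yields $|f-\Pi f|\le v/8$ on $I^*$. By (6.4), the polynomials $\Pi m$ and $\Pi m'$ are bounded on $I^*$ uniformly in $\varepsilon$. Take a subsequential limit as $\varepsilon\to0$. ∎

**Lemma 3.** *For $C_1$ large enough, independently of $\lambda$, the class $\mathcal T_\lambda$ separates $\mathcal M$:*

1. *with parameters $(2,C_2\lambda^\gamma,0)$, if $d=1$ or $\gamma\le1$;*
2. *with parameters $(p,t,C\lambda^{p\gamma})$, for any fixed even $p\ge2$ and every $t>0$.*

*Proof.* (1) Call a dyadic cube $I\subset K$ *active* if $|I|\ge\lambda$ and $\sup_{I^*}|u|\ge C_2|I|^\gamma$. The maximal active cubes cover $K\cap\{|u|>C_2\lambda^\gamma\}$. Each of them is either $K$ or has an inactive parent, so it satisfies $\sup_{I^*}|u|\le C|I|^\gamma$.

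Fix a smooth $\chi$ with $\mathbf 1_K\le\chi\le\mathbf 1_{K^*}$, and let $\chi_I$ be its rescaling to $I$. For each maximal active cube, take $\pi,\pi'$ from Lemma 2 and set
$$\phi_I=4\chi_I(\pi-\pi'),\qquad\psi_I=\phi_I\,(\pi+\pi')/2.$$
On $I^*$, the function $\pi-\pi'$ is within $|u|/4$ of $u$. Both $m-\frac{\pi+\pi'}2$ and $\frac{\pi+\pi'}2-m'$ are within $|u|/8$ of $u/2$. Therefore
$$\phi_Im-\psi_I\ge\chi_Iu^2,\qquad\phi_Im'-\psi_I\le0.$$
Summing over the maximal active cubes gives the inequalities of Definition 1.

It remains to check that the sum belongs to $\mathcal T_\lambda$. On $I^*$ we have $|\pi-\pi'|\le C|I|^\gamma$ and $|\pi|,|\pi'|\le5/4$. By Markov's inequality for polynomials, each differentiation multiplies these bounds by at most $C/|I|$. The cubes $I^*$ of a given size have bounded overlap. Hence the terms with $|I|=2^{-j}$ sum to elements of $C2^{-j\gamma}\mathcal B_j$.

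(2) Let $\mathcal K$ be smooth and supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,l$. Put $\mathcal K_h=h^{-d}\mathcal K(\cdot/h)$ and $m_j=m*\mathcal K_{2^{-j}}$, and define $m'_j$ in the same way. Taylor's formula gives
$$\|m-m_j\|_\infty\le C2^{-j\gamma},\quad\|\partial^\nu m_j\|_\infty\le C2^{j|\nu|},\quad\|\partial^\nu(m_j-m_{j-1})\|_\infty\le C2^{j(|\nu|-\gamma)}.$$
Set $\phi_j=\chi(m_j-m_j')^{p-1}$ and $\psi_j=\phi_j(m_j+m_j')/2$. By Leibniz's rule, $\phi_0$ and $\psi_0$ lie in $C\mathcal B_0$, and $\phi_j-\phi_{j-1}$ and $\psi_j-\psi_{j-1}$ lie in $C2^{-j\gamma}\mathcal B_j$.

Let $v=m_J-m_J'$, so that $|u-v|\le C\lambda^\gamma$. Both $\phi_Jm-\psi_J$ and $\psi_J-\phi_Jm'$ are at least
$$\chi\big(v^p/2-C\lambda^\gamma|v|^{p-1}\big)\ge\chi v^p/4-C\lambda^{p\gamma}\ge2^{-p-1}\chi u^p-C'\lambda^{p\gamma}.$$
The pair $2^{p+1}(\phi_J,\psi_J)$ has the required properties. ∎

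*Upper bounds in Theorem 3.* Suppose first that $\gamma<s$. Then (6.2) gives $\mathbb ED_n(P)\le Cn^{-1/2}\lambda^{\gamma-s}$.

If $d=1$ or $\gamma\le1$, Theorem 2 and Lemma 3(1) bound the risk by $C(\lambda^{\gamma(1+\alpha)}+n^{-1/2}\lambda^{-s})$. Balancing the two terms gives $r_n(s/\gamma)$.

In general, use Lemma 3(2) with $\lambda^{(p-1)\gamma+s}\asymp n^{-1/2}$ and $t^{p+\alpha}=\lambda^{p\gamma}$. The risk is then at most $Ct^{1+\alpha}\asymp r_n(\theta_p)$, where
$$\theta_p=\theta^*+p-2+\frac{\alpha(\theta^*-1)}p.$$
Let $p$ be the smallest even integer not less than $\max\big(2,\sqrt{\alpha(\theta^*-1)}\big)$. Then $\theta_p\le\theta^*+2\sqrt{\alpha(\theta^*-1)}$.

If $\gamma>s$, use Lemma 3(2) with $p=2$ and $\lambda^{2\gamma}\asymp n^{-1/2}$. The sum in (6.2) is bounded, so the risk is at most $C(t^{1+\alpha}+n^{-1/2}/t)$. The choice $t^{2+\alpha}=n^{-1/2}$ gives $r_n(1)$. If $\gamma=s$, the sum is $O(\log n)$ and the same choices apply. ∎

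*Upper bound in Theorem 4.* The density $f$ of the signed measure $m\mu$ is $\mathbb P(Y=1)f_1-\mathbb P(Y=-1)f_{-1}$, so $\|f\|_\gamma\le L$. Consider the deconvolution estimator
$$\hat f(x)=\frac1n\sum_iY_i\,[\mathcal K_\lambda(x-\cdot)]^\dagger(Z_i).$$
We have $\mathcal E(\operatorname{sign}\hat f)\le\int_K|\hat f-f|$, and the bias is $O(\lambda^\gamma)$. For $|g|\le1$, the function $\int_Kg(x)\mathcal K_\lambda(x-\cdot)dx$ lies in $C\mathcal B_J$. Lemma 1 therefore gives $\mathbb E\int_K|\hat f-\mathbb E\hat f|\le Cn^{-1/2}\lambda^{-s}$. Take $\lambda^{\gamma+s}\asymp n^{-1/2}$. ∎

### 6.4. Proof of the lower bounds in Theorems 3 and 4

We combine a region of small mass, as in Audibert and Tsybakov (2007), with a heavy-tailed background density, as in Fan (1991).

Choose a ball $B$ of radius at most $1/10$, with $2B\subset K$, so small that $\sup_z\mathbb P(z-\epsilon\in2B)\le1/4$. Take its center as the origin. Let $\zeta$ be smooth with $\mathbf 1_{B/2}\le\zeta\le\mathbf 1_B$. Put $W(x)=\prod_i(1+x_i^2)$, and let $f_*$ be the probability density proportional to $(1-\zeta(x/2))/W(x)$. It vanishes on $B$. For large $M$, the event $\{|\epsilon|\le M,\ z-\epsilon\notin2B\}$ has probability at least $1/2$ for every $z$. Hence
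$$f_**\eta\ge c/W.\tag{6.5}$$

In each construction we specify a measure $\mu_1$ on $B/2$, of mass $\|\mu_1\|\le1/2$, and take the design
$$\mu=\mu_1+(1-\|\mu_1\|)f_*\,dx.$$
Each regression function $m$ that we specify is replaced by $\zeta m+(1-\zeta)/2$. This leaves it unchanged on $B/2$, keeps a bounded Hölder norm bounded, and makes it equal to $1/2$ outside $B$. The background thus contributes at most $(2t)^\alpha$ to the left side of (M).

For a signed measure $\sigma$ on $B/2$, put $\|\sigma\|_\eta^2=\int W(\eta*\sigma)^2$. Let $\|\phi\|_{C^b}$ be the largest sup norm of the derivatives of $\phi$ of order at most $b$.

**Lemma 4.** *Let $S_1,\dots,S_M\subset B/2$ be disjoint. For $\iota\in\{-1,1\}^M$, let $m_\iota$ be a regression function with $\iota_jm_\iota\ge\tau>0$ on each $S_j$. Suppose that $\|(m_\iota-m_{\iota'})\mu_1\|_\eta\le Cn^{-1/2}$ whenever $\iota$ and $\iota'$ differ in one coordinate. Then*
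$$\inf_{\hat g}\max_\iota\mathbb E\,\mathcal E(\hat g)\ge c\,\tau\,\mu_1\Big(\bigcup_jS_j\Big).$$
*Moreover,*
$$\|\sigma\|_\eta^2\le C\int|\mathcal F[\sigma](\omega)|^2\prod_i(1+|\omega_i|)^{-2\beta_i}d\omega,\tag{6.6}$$
*and, under (4.1),*
$$\|\sigma\|_\eta\le C\sup\Big\{\int\phi\,d\sigma:\ \|\phi\|_{C^b}\le1\Big\}.\tag{6.7}$$

*Proof.* The density of $(Z,Y)$ at $(\cdot,y)$ is $\eta*\big(\frac{1+ym_\iota}2\mu\big)\ge\frac18f_**\eta$. By (6.5), neighboring hypotheses have $\chi^2$ divergence at most $C/n$. For each $x\in S_j$, apply (6.1) to $\hat g(x)$, viewed as a test of $\iota_j$. Averaging over $\iota$ and integrating in $x$ proves the first claim.

Write $x_S=\prod_{i\in S}x_i$, so that $W=\sum_Sx_S^2$. Plancherel's identity and Leibniz's rule give
$$\|\sigma\|_\eta^2\le C\sum_S\int\Omega^2\,|\mathcal F[x_S\sigma]|^2.$$
Since $x_S\sigma=x_S\zeta\sigma$, the transform $\mathcal F[x_S\sigma]$ is the convolution of $\mathcal F[\sigma]$ with a fixed Schwartz function. The weight $\prod_i(1+|\omega_i|)^{-\beta_i}$ changes by a factor of at most $(1+|\omega-\omega'|)^{\bar\beta}$ between $\omega$ and $\omega'$. Young's inequality then gives (6.6). Finally, $\|x_S\zeta e^{-i\omega\cdot x}\|_{C^b}\le C(1+|\omega|)^b$, which gives (6.7). ∎

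*The bound $r_n(s/\gamma)$.* Let $v_0\ge0$ be smooth, nonzero and supported in $[-1/4,1/4]$. Put
$$V(x)=\prod_{i=1}^d\ \sum_{k=0}^N(-1)^k\binom Nkv_0(x_i-k).$$
Then $|\mathcal F[V](\omega)|=\prod_i|1-e^{-i\omega_i}|^N|\mathcal F[v_0](\omega_i)|$, so $\int|\mathcal F[V]|^2\prod_i|\omega_i|^{-2\beta_i}d\omega<\infty$. Let $U$ be smooth and compactly supported, with $|U|\le1$ and $U|V|=V$.

Choose $M\asymp\lambda^{-d}$ points $x_j$ such that the functions $U_j=U((\cdot-x_j)/\lambda)$ have disjoint supports in $B/2$. Put $V_j=V((\cdot-x_j)/\lambda)$. By (6.6) and scaling, $\|V_j\,dx\|_\eta\le C\lambda^s$. Take
$$m_\iota=\tau\sum_j\iota_jU_j,\qquad\mu_1=\varrho\sum_j|V_j|\,dx,\qquad S_j=\{V_j\ne0\}.\tag{6.8}$$
Lemma 4 gives a risk of at least $c\tau\varrho$, provided that $\tau\varrho\lambda^s\le n^{-1/2}$.

Choose $\tau=\lambda^\gamma$, $\varrho=c\tau^\alpha$ and $\lambda^{\gamma(1+\alpha)+s}=n^{-1/2}$. The norms $\|m_\iota\|_\gamma$ are bounded. Condition (M) holds because $|m_\iota|=\tau$ $\mu_1$-almost everywhere and $\|\mu_1\|\le C\tau^\alpha$. The risk is at least $c\tau^{1+\alpha}=c\,r_n(s/\gamma)$.

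*The bound $r_n(1)$.* Let $e=(1,\dots,1)/\sqrt d$. Let $\nu$ be a probability measure on the hyperplane $e^\perp$ with a smooth density supported in $B/4$, or the Dirac mass at $0$ if $d=1$. Take
$$m_\pm(x)=\pm x\cdot e,\qquad\mu_1=\tfrac14t^\alpha\,\nu*(\delta_{te}+\delta_{-te}).$$
Condition (M) holds. Write $\omega=ae+\omega'$ with $\omega'\perp e$. The measure $\sigma=(m_+-m_-)\mu_1$ satisfies $|\mathcal F[\sigma](\omega)|\le t^{2+\alpha}|a|\,|\mathcal F[\nu](\omega')|$. Also,
$$\prod_i(1+|\omega_i|)^{-\beta_i}\le C(1+|a|)^{-\bar\beta}(1+|\omega'|)^{\bar\beta}.$$
Since $\mathcal F[\nu]$ decays rapidly on $e^\perp$ and $\bar\beta>3/2$, (6.6) gives $\|\sigma\|_\eta\le Ct^{2+\alpha}$. Apply Lemma 4 with $t^{2+\alpha}=n^{-1/2}$, $M=1$ and $S_1=\{x\in B/2:x\cdot e=t\}$. The risk is at least $ct^{1+\alpha}=c\,r_n(1)$. This completes the proof of Theorem 3. ∎

*Lower bound in Theorem 4.* Use (6.8) with $\tau=1$, $\varrho=c\lambda^\gamma$ and $\lambda^{\gamma+s}=n^{-1/2}$. Then $|m_\iota(X)|\ge1/2$ almost surely, $\mathbb P(Y=y)\ge1/8$, and
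$$\mathbb P(Y=y)f_y=\tfrac{2+y}4(1-\|\mu_1\|)f_*+\varrho\sum_j(y\iota_jV_j)_+.$$
The positive and negative parts of $V$ are smooth, so $\|f_y\|_\gamma\le C$. The risk is at least $c\lambda^\gamma$. ∎

*Laplace noise.* Let $\eta(z)=2^{-d}e^{-|z|_1}$, and let $\bar z$ be the point of $K$ nearest to $z$. For every signed measure $\sigma$ on $K$,
$$\eta*\sigma(z)=e^{-|z-\bar z|_1}\,\eta*\sigma(\bar z).$$
So any smooth density $f_*$ supported in $K\setminus B$ satisfies $\int(\eta*\sigma)^2/(\eta*f_*)\le C\int(\eta*\sigma)^2$. This replaces (6.5) in Lemma 4, and all the designs above are then supported in $K$.

### 6.5. Proof of Theorem 5

We work in the plane of the first two coordinates. Fix a finite set $E\subset(0,\infty)$. For small $t>0$, define
$$w(v)=\sum_{\rho\in E}t^{\rho\gamma}\cos(v/t^{\rho}),\qquad\Gamma(v)=(w(v),v).$$
Uniformly in $t$, the norm $\|w\|_\gamma$ is bounded and $w$ is Lipschitz. The next lemma is a one-sided Markov inequality on the curve $\Gamma$, in the spirit of Jonsson and Wallin (1984).

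**Lemma 5.** *There are constants $c_1\in(0,1/2]$ and $C$ such that the following holds for all small $t$. Let $\lambda=t^\rho$ with $\rho\in E$, and let $0\le\xi\le c_1\lambda^\gamma$, $v\in\mathbb R$ and $G\ge0$. Let $\|\phi\|_{C^j}\le1$ for some $1\le j\le b$. If*
$$\phi(w(v')+\xi,v')\ge-G\quad\text{and}\quad\phi(w(v')-\xi,v')\le G\qquad\text{for all }v'\in[v+\lambda,v+2\lambda],$$
*then*
$$|\phi(\Gamma(v))|+\lambda^\gamma|\partial_1\phi(\Gamma(v))|\le C(G+\lambda^j).$$

*Proof.* Let $\pi$ be the Taylor polynomial at $v$, of degree $k=\lfloor\gamma\rfloor$, of the sum of the terms of $w$ whose scale exceeds $\lambda$. Here $k+1>\gamma$. On $[v,v+2\lambda]$, a term of scale $\lambda'>\lambda$ leaves a remainder of at most $C\lambda^\gamma(\lambda/\lambda')^{k+1-\gamma}=o(\lambda^\gamma)$ as $t\to0$. The terms of scale smaller than $\lambda$ are themselves $o(\lambda^\gamma)$. So, uniformly in $v$ and in $\tau\in[0,2]$,
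$$w(v+\lambda\tau)=\pi(v+\lambda\tau)+\lambda^\gamma\big(\cos(\tau+\vartheta)+o(1)\big),\qquad\vartheta=v/\lambda.\tag{6.9}$$

Let $Q_0$ be the Taylor polynomial of $\phi$ of degree $j$ at $\Gamma(v)$. The points in the hypothesis lie within $C\lambda$ of $\Gamma(v)$, so $|\phi-Q_0|\le C\lambda^j$ there. The polynomial
$$Q(a,\tau)=Q_0\big(\pi(v+\lambda\tau)+\lambda^\gamma a,\ v+\lambda\tau\big)$$
has degree at most $bk$. Fix a norm on the space of such polynomials.

No nonzero polynomial vanishes on the arc $\{(\cos(\tau+\vartheta),\tau):1\le\tau\le2\}$. Indeed, by analyticity it would vanish on the whole cosine curve, which meets every line $a=\text{const}\in[-1,1]$ infinitely often. By compactness of the unit sphere and of the set of phases modulo $2\pi$,
$$\|Q\|\le C\max_{1\le\tau\le2}|Q(\cos(\tau+\vartheta),\tau)|.$$

By (6.9), the two points in the hypothesis with $v'=v+\lambda\tau$ have $a$-coordinates within $c_1+o(1)$ of $\cos(\tau+\vartheta)$. The first bounds $Q(\cos(\tau+\vartheta),\tau)$ from below and the second bounds it from above. Hence
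$$\|Q\|\le C(G+\lambda^j)+C(c_1+o(1))\|Q\|.$$
For $c_1$ and $t$ small, the last term can be absorbed into the left side. Finally, $\phi(\Gamma(v))=Q(a_0,0)$ and $\lambda^\gamma\partial_1\phi(\Gamma(v))=\partial_aQ(a_0,0)$ for some $|a_0|\le2$. ∎

Let $q=\lceil b-\gamma\rceil$, so that $1\le q\le b-1$. Given $\rho_0>0$, define
$$\rho_{k+1}=\rho_k\,\frac{b-k-\gamma}{b-k-1}\quad(0\le k<q),\qquad e_k=(b-k)\rho_k\quad(0\le k\le q).$$
These numbers are positive, and $e_{k+1}=e_k-\gamma\rho_k$.

**Lemma 6.** *Let $\alpha>0$. Suppose that $0<\theta<b$ satisfies*
$$\theta\le q+1,\qquad\theta\le k+e_k\quad(0\le k\le q),\tag{6.10}$$
$$(b+\gamma)\rho_0\le1+\theta+\alpha(1-\theta/b).\tag{6.11}$$
*Then $\mathcal R_n\gtrsim r_n(\theta)$.*

*Proof.* Define $t$ by $t^{1+\alpha+\theta}=n^{-1/2}$, and take $E=\{\rho_0,\dots,\rho_q,\theta/b\}$. Put
$$\lambda_k=t^{\rho_k},\qquad D=t^{\theta/b},\qquad\xi=c_1\lambda_0^\gamma .$$
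Then $D\ge\max(t,\lambda_0)$. With $r$ the radius of $B/4$, define
$$u(x)=x_1-w(x_2),\qquad z_0=(w(0)+t,0),\qquad H=\{(w(v)\pm\xi,v):D\le v\le r\}.$$
For large $n$, both $z_0$ and $H$ lie in $B/2$.

*Step 1: a smooth function with nearly the sign of $u$ on $H$ is small at $z_0$.* Let $\|\phi\|_{C^b}\le1$. Put
$$G=\max_H\big(-\phi\operatorname{sign}u\big)_+,\qquad\Lambda=1+Gt^{-e_0},\qquad\phi_k=(\partial_1^k\phi)\circ\Gamma.$$
Lemma 5 at scale $\lambda_0$ gives $|\phi_0|\le C\Lambda t^{e_0}$ on $[D,r-2\lambda_0]$.

Suppose that $k<q$ and $|\phi_k|\le C\Lambda t^{e_k}$ on an interval $[D,r']$. Apply Lemma 5 to $\partial_1^k\phi$ at scale $\lambda_k$, with offset $0$ and $j=b-k$. Since $\lambda_k^{b-k}=t^{e_k}$, we get
$$|\phi_{k+1}|\le C\lambda_k^{-\gamma}\Lambda t^{e_k}=C\Lambda t^{e_{k+1}}\quad\text{on }[D,r'-2\lambda_k].$$
For small $t$, all these intervals contain $[D,2D]$. One more application of Lemma 5, at scale $D$ with $v=0$ and offset $0$, gives
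$$|\phi_k(0)|\le C(\Lambda t^{e_k}+D^{b-k}),\qquad0\le k\le q.$$
We now use Taylor's formula in $x_1$, together with (6.10) and $t^kD^{b-k}\le D^b=t^\theta$:
$$\phi(z_0)\le\sum_{k=0}^qt^k|\phi_k(0)|+t^{q+1}\le C_3t^\theta+C_3t^{\theta-e_0}G.\tag{6.12}$$

*Step 2: duality.* As in Lepski, Nemirovski and Spokoiny (1999), we obtain the hypotheses from a dual extremal problem. Let $\mathcal N$ be the set of nonnegative measures on $H$ of mass at most $C_3t^{\theta-e_0}$. It is convex and weakly compact. Inequality (6.12) says that
$$\sup_{\|\phi\|_{C^b}\le1}\ \min_{\nu\in\mathcal N}\Big(\phi(z_0)+\int\phi\operatorname{sign}u\,d\nu\Big)\le C_3t^\theta.$$
For a function that is affine and continuous in each variable on a product of two convex sets, one of which is compact, the two extrema can be exchanged (Sion, 1958). So one measure $\nu\in\mathcal N$ works for every $\phi$. By (6.7),
$$\|\delta_{z_0}+(\operatorname{sign}u)\,\nu\|_\eta\le Ct^\theta.$$

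*Step 3: the two hypotheses.* Take
$$m_\pm(x)=x_2\pm u(x),\qquad\mu_1=t^\alpha\delta_{z_0}+t^{1+\alpha}\xi^{-1}\nu.$$
After the cutoff of Section 6.4, the functions $m_\pm$ have bounded Hölder norms. Since $u(z_0)=t$ and $|u|=\xi$ on $H$,
$$(m_+-m_-)\mu_1=2t^{1+\alpha}\big(\delta_{z_0}+(\operatorname{sign}u)\,\nu\big).$$
The norm $\|\cdot\|_\eta$ of this measure is at most $Cn^{-1/2}$.

At $z_0$, we have $m_\pm=\pm t$ and the mass is $t^\alpha$. On $H$, we have $|m_\pm|\ge D-\xi\ge D/2$, and (6.11) gives
$$\mu_1(H)\le Ct^{1+\alpha+\theta-(b+\gamma)\rho_0}\le CD^\alpha.$$
So (M) holds and $\|\mu_1\|\to0$. Lemma 4 with $S_1=\{z_0\}$ gives a risk of at least $ct^{1+\alpha}=c\,r_n(\theta)$. ∎

*Proof of Theorem 5(1).* Fix $c'$ with $c_*<c'<\sqrt2$, and put
$$\varepsilon=c'(\gamma-1)\sqrt{\frac{\alpha}{\gamma b}},\qquad\rho_0=\frac{1+\varepsilon}\gamma,\qquad\Delta=\varepsilon+\frac{b\varepsilon^2}{2(\gamma-1)},\qquad\theta=b\rho_0-\Delta.$$
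The recursion gives $\rho_j\le\rho_0e^{-j(\gamma-1)/b}$. Comparing a sum with an integral, we get for $k\le q$
$$
\begin{aligned}
e_0-(k+e_k)=\sum_{j<k}(\gamma\rho_j-1)&\le\sum_{j\ge0}\big((1+\varepsilon)e^{-j(\gamma-1)/b}-1\big)_+\\
&\le\varepsilon+\frac b{\gamma-1}\big(\varepsilon-\log(1+\varepsilon)\big)\le\Delta.
\end{aligned}
$$
Thus $\theta\le k+e_k$.

As $b\to\infty$, we have $\varepsilon\to0$, $\theta/b\to1/\gamma$ and $\Delta\to\frac{c'^2}2\alpha(1-1/\gamma)$. For large $b$, it follows that $0<\theta<b$ and $\theta\le q+1$. Condition (6.11) reads $\varepsilon+\Delta\le\alpha(1-\theta/b)$, and it holds for large $b$ because $c'^2<2$. Finally,
$$\theta=b/\gamma+c'(1-1/\gamma)\sqrt{\alpha b/\gamma}-O(1),$$
and Lemma 6 gives the claim. ∎

*Proof of Theorem 5(2).* Take $\theta=b-\gamma+1$, so that $\theta<b$ and $\theta\le q+1$. Choose $\rho_0$ so large that every $e_k\ge\theta$. This choice does not depend on $\alpha$, so (6.11) holds for large $\alpha$.

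To obtain a bounded density, convolve $u\mu_1$ with the uniform law on a ball of $\mathbb R^d$ of radius $h=c\min(t,\xi)$, and divide the result by $u$. For small $c$, the functions $u$ and $m_\pm$ keep their signs, and change by a factor of at most $2$, within distance $h$ of each point of $H\cup\{z_0\}$. The new measure is therefore nonnegative, and its masses near $z_0$ and $H$ change only by constant factors. Convolution does not increase the supremum in (6.7). So Step 3 still applies, with $S_1$ the ball of radius $h$ around $z_0$. The new density is at most $CD^\alpha h^{-d}$, which is bounded when $\alpha$ is large enough. ∎
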